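# Preference Orders versus Calibrated Priors in Black-Box Optimization: An Oracle Inequality and Its Failure on Finite Pools

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise preferences elicited from a language model determine a score only up to an increasing transformation, whereas a Gaussian-process prior needs numerical values. We determine how many evaluations the missing calibration costs. The objective is an unknown nondecreasing function of the score plus a residual of RKHS norm at most $b$. The optimizer knows the order induced by the score and seeks a $\Delta$-optimal point.

For every continuous kernel and continuous score on a compact path-connected domain, we prove an instance-wise oracle inequality. Under Gaussian noise, one algorithm matches the best optimizer that is given the correctly calibrated prior mean. The comparison holds up to logarithmic factors, a constant enlargement of $b$, a term bounded independently of $\Delta$, and the additive cost of a one-dimensional problem.

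On finite candidate pools the price can instead be multiplicative. For Matérn-$\nu$ kernels in dimension $d$, with no further constraint on the objective, the worst-case exponent of $b/\Delta$ is $\max\{d/\nu,1\}$ on the cube and $d/\nu+(1-1/\nu)_+$ on pools, against $d/\nu$ for a calibrated prior. These bounds are tight up to logarithms at every noise level.

## 1 Introduction

Black-box optimization (BBO) under a small evaluation budget depends on prior knowledge. Anonymous (2027) obtain such knowledge from a large language model, which writes a program that compares candidates. They fit a Gaussian-process prior to the comparisons and run Bayesian optimization from it.

Their regret bound is no larger than that of a reference prior under an oracle condition, which asks that the fitted mean be numerically aligned with the objective. Preferences cannot ensure this, because a function and all its increasing transformations produce the same comparisons. Their experiments also compare preferences with a scalar score written by the agent, and neither interface dominates. This leaves open the question on which the approach rests: **is a preference order worth as much as the best numerical prior consistent with it?**

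We study this question in the model
$$f=T\circ g+h,\qquad T\text{ nondecreasing},\qquad \|h\|_{\mathcal H}\le b .$$
The score $g$ is seen only through comparisons. The calibration $T$ is unknown and may be discontinuous. The residual $h$ is what the elicited knowledge gets wrong, and it can reverse preferences. An optimizer that is told $T\circ g$ faces an ordinary kernel bandit of radius $b$.

The difficulty is that evaluations mix $T$ with $h$. On a connected domain, we remove $T$ by subtracting the values at equally preferred points. We then show that any optimizer with a calibrated prior implies an almost equally cheap experiment that uses only such differences. A finite pool need not contain ties, and we show that this changes the answer. Our contributions are as follows.

- **An oracle inequality for every continuous kernel.** For a continuous score on a path-connected domain, Theorem 1 compares one order-based algorithm with the best optimizer for each individual prior mean $T\circ g$. The overhead that grows with the accuracy is that of a problem on a single curve. For the RBF kernel on a convex domain with $f$ in the RKHS, this is the cost of measuring polylogarithmically many points (Corollary 1).
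- **An algorithm for arbitrary ranked pools.** Theorem 2 needs no ties. Up to logarithms, its bound exceeds the worst-case bound for a calibrated prior by a factor of at most $b/\Delta$.
- **Sharp rates and a separation.** Theorem 3 gives matching Matérn bounds in both settings. For $\nu>1$ and $d\ge2$, some pools are polynomially harder than the calibrated problem and the one-dimensional problem together.

Appendix A discusses earlier work and the ideas we borrow.

## 2 Problem Setup

Let $\mathcal X\subset\mathbb R^d$ be compact. Let $k$ be a continuous kernel with $k(x,x)\le1$, RKHS $\mathcal H$, norm $\|\cdot\|$, and features $\phi(x)=k(\cdot,x)$. The *kernel diameter* of $S\subseteq\mathcal X$ is the diameter of $\phi(S)$. An evaluation at $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma\ge0$ known. A point is *$\Delta$-optimal* if its value is at most $f^\star+\Delta$, where $f^\star=\inf f$.

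The score $g:\mathcal X\to\mathbb R$ is continuous, which is no restriction when $\mathcal X$ is finite. Smaller scores are preferred. The optimizer knows the order induced by $g$, and only evaluations of $f$ are counted.

**Assumption 1 (Ordinal alignment).** For given $0<\Delta\le b\le B\le\infty$, we have $f=m+h$, where $m=T\circ g$ for a nondecreasing $T:\mathbb R\to\mathbb R$ and $\|h\|\le b$. If $B<\infty$, then also $\|f\|\le B$.

If $\|f\|\le B<\infty$, every order satisfies this assumption with $b=B$ and $T=0$. A useful order is one for which $b$ can be taken much smaller.

We compare two complexities. Each is the least budget $N\ge1$ with which some adaptive, randomized optimizer returns a $\Delta$-optimal point with probability at least $0.9$ for every function in a class.

- $N^{\rm ord}(g,b,B,\Delta)$ refers to the class in Assumption 1.
- $N^{\rm card}(m,b,\Delta)$ refers to $\{m+u:\|u\|\le b\}$. Here the optimizer may be tailored to the numerical prior mean $m$.

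Let $D(S,L)$ be the least integer $D\ge1$ such that $\phi(S)$ lies within $1/L$ of a subspace of dimension at most $D$. Let $J$ be the least number of compact sets of kernel diameter at most $\Delta/(2b)$ that cover $\mathcal X$. For $\delta\in(0,1/2)$, put
$$v=1+\frac{\sigma^2}{\Delta^2},\qquad \ell=\log\frac{4J\bar b}{\Delta\delta},$$
where $\bar b=B$ if $B<\infty$ and $\bar b=b$ otherwise. For Hölder-continuous features, $\log J=O(d\log(2b/\Delta))$. We fix $C_0=10^4$. The letters $c,C$ denote absolute positive constants, except in the Matérn results, where they may depend on the kernel and on $d$.

## 3 Method

Both algorithms start from a set $A_0$ consisting of one most preferred point from each of the $J$ covering sets. Let $x^\circ$ minimize $f$ on $A_0$ and write $f^\circ=f(x^\circ)$. Passing to the representative of a covering set does not increase $m$ and changes $h$ by at most $\Delta/2$. Hence
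$$f^\circ\le f^\star+\Delta/2. \tag{1}$$
We sort $A_0$ by preference and break ties arbitrarily. To *measure* a point to precision $\eta$ is to average $\lceil 1+C\ell\sigma^2/\eta^2\rceil$ fresh evaluations.

### 3.1 Anchors and Matched Experiments

Suppose $\mathcal X$ is path-connected. Fix a path $p:[0,1]\to\mathcal X$ from a most preferred point to a least preferred point, with image $\Gamma$. Define
$$\tau(x)=\min\{t:g(p(t))\ge g(x)\},\qquad \pi x=p(\tau(x)).$$
The *anchor* $\pi x$ is determined by the order, and $\tau$ is a nondecreasing function of $g$. Continuity gives $g(\pi x)=g(x)$, so
$$r(x):=f(x)-f(\pi x)=\langle h,\psi(x)\rangle,\qquad \psi(x)=\phi(x)-\phi(\pi x). \tag{2}$$

A *matched experiment* for $A\subseteq A_0$ selects $n$ points of $\mathcal X$, possibly at random and possibly outside $A$. It evaluates $f$ at each point and at its anchor, and forms estimates of $r$ on $A$ that are linear in the $n$ observed differences. It is *$\eta$-accurate* if its mean squared error is at most $\eta^2/4$ for every $x\in A$ and every $\|h\|\le b$. By (2), this property does not involve $T$ or the true residual.

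Let $P(L)$ be the least integer $P\ge L$ such that the path can be cut into $P$ consecutive closed arcs of kernel diameter at most $1/L$. The size of the one-dimensional problem is
$$K=\min\{P(C_0b/\Delta),\ D(\Gamma,C_0B/\Delta)\}, \tag{3}$$
where the second entry is omitted if $B=\infty$.

### 3.2 Matched Elimination

Start with $A=A_0$. Run phases with tolerances $\epsilon=2^j\Delta$, decreasing from the value in $[128b,256b)$ to $\Delta$. In each phase put $\eta=\epsilon/32$ and $L=C_0b/\epsilon$.

1. **Estimate differences.** Take an $\eta$-accurate matched experiment for $A$ with the least $n$. Repeat it $\lceil C\ell\rceil$ times. Let $\hat r$ be the pointwise median, clipped to $[-2b,2b]$.
2. **Form chains.** Cut the path into $P(L)$ arcs as above, and let $\iota(x)$ be the index of the first arc whose parameter interval contains $\tau(x)$. A *chain* is a level set in $A$ of $\lfloor\hat r(x)/\eta\rfloor-\iota(x)$, sorted by preference.
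3. **Truncate chains.** Measure the first point of each chain to precision $\eta$, and let $t$ be the smallest result. Call a measured point *low* if its result is at most $t+6\eta$, and *high* otherwise. Add a virtual low point before each chain and a virtual high point after it. Use bisection to find a low point immediately followed by a high point. Delete that high point and all later points of the chain.

If the second entry of (3) is the smaller one, replace Steps 2 and 3 as follows. Estimate $f\circ\pi$ on $A$ to within $\eta$ from evaluations on $\Gamma$, using Lemma 2 and medians. Add $\hat r$, and keep the points whose estimate is within $4\eta$ of the smallest.

After the last phase, return any point of $A$.

### 3.3 Block Elimination

Without ties, the calibration contaminates every difference. Its increments are nonnegative and telescope, however, so they have little effect on a combination with uniformly small coefficients. Call a vector $\chi$ *$q$-predictable* from $\chi_1,\dots,\chi_n$ if there is $a\in\mathbb R^n$ with
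$$\Big\|\chi-\sum_ja_j\chi_j\Big\|\le4,\qquad \|a\|_2\le1,\qquad \|a\|_\infty\le1/q. \tag{4}$$

Put $\eta=\Delta/80$ and $L=b/\eta$. Fix a finite partition of $\mathcal X$ into cells. For a cell $X$ of kernel diameter $\omega_X$, put
$$Q=2+\lceil\omega_XL\rceil,\qquad D=D(X,L),\qquad M=\lceil64DQ\log Q\rceil .$$
Start with $A=A_0\cap X$ and repeat the following while $|A|>M$.

1. **Choose representatives.** Split $A$ into $M$ consecutive blocks whose sizes differ by at most one. Call block 1 *bad* and choose any $z_1$ in it. Write $\chi_j=L(\phi(z_j)-\phi(z_{j-1}))$. Block $i\ge2$ is *good* if $L(\phi(x)-\phi(z_{i-1}))$ is $Q$-predictable from $\chi_2,\dots,\chi_{i-1}$ for every $x$ in it. In that case choose any $z_i$ in the block. Otherwise the block is bad, and $z_i$ is a point for which predictability fails.
2. **Predict.** Measure each $z_i$ to precision $\eta$, with result $y_i$. For $x$ in a good block $i$, with coefficients $a(x)$ from (4), set
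$$\hat f(x)=y_{i-1}+\sum_{j=2}^{i-1}a_j(x)(y_j-y_{j-1}).$$
Let $w_i$ minimize $\hat f$ on the block.
3. **Eliminate.** Keep the bad blocks and the $2Q+1$ good blocks with the smallest $\hat f(w_i)$. Declare these $2Q+1$ points $w_i$ *finalists*.

The points left at the end are also finalists. Measure the finalists of all cells to precision $\eta$ and return the best.

## 4 Theoretical Analysis

We ask how closely an order can match a calibrated prior, what remains possible without ties, and whether the resulting costs are necessary. Proofs are in Appendix B.

**Theorem 1 (Oracle inequality).** *Let Assumption 1 hold and let $\mathcal X$ be path-connected. With probability at least $1-\delta$, matched elimination returns a $\Delta$-optimal point, and its number $N_{\rm alg}$ of evaluations obeys the bounds below. They hold for every nondecreasing $T$ with $\|f-T\circ g\|\le b$, where*
$$N_T=N^{\rm card}\big(T\circ g,\,(C_0+1)b,\,\Delta\big).$$

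*(i) If $\sigma>0$, then*
$$N_{\rm alg}\le C\ell^3\,(N_T+vK+\Xi),\qquad \Xi=\min\Big\{D(\mathcal X,C_0b/\sigma),\ \frac{b^2}{\sigma^2}N_T\Big\}.$$

*(ii) If $\sigma=0$ and $N_T$ is defined using deterministic optimizers, then $N_{\rm alg}\le C\ell^3(N_T+K)$.*

*(iii) For every $\sigma\ge0$, we have $N_{\rm alg}\le C\ell^3v\,\big(D(\mathcal X,C_0b/\Delta)+K\big)$.*

The benchmark $N_T$ belongs to one particular prior mean. It is small if that mean excludes most of the domain, or if distant points are unusually informative about the promising region. The algorithm obtains these savings without being told $T$. The term $\Xi$ is bounded independently of $\Delta$ and $T$, and it is at most $N_T$ when $\sigma\ge b$.

Finite preference data may contain cycles or abstentions. One can then take $g$ to be the continuous mean $m_{\rm pref}$ fitted by Anonymous (2027). The theorem competes with every monotone recalibration of that mean whose residual has norm at most $b$.

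**Corollary 1 (RBF kernel).** *Let $k$ be the RBF kernel, let $\mathcal X$ be convex with diameter at most $\rho$ length scales, and let $B<\infty$. If $p$ is a line segment, Theorem 1 holds with $K\le C(\rho^2+\log(2B/\Delta))$.*

Without a bound on $\|f\|$, Lipschitz features on a convex domain give $K=O(b/\Delta)$. A cost of this order is necessary.

**Proposition 1.** *Let $\mathcal X$ be connected with kernel diameter $\omega\ge32\Delta/b$. There is a continuous score $g$ with $N^{\rm ord}(g,b,\infty,\Delta)\ge c\,v\,\omega b/\Delta$.*

We next drop connectedness.

**Theorem 2 (Arbitrary ranked pools).** *Let Assumption 1 hold and put $L=80b/\Delta$. For any finite partition of $\mathcal X$, block elimination returns a $\Delta$-optimal point with probability at least $1-\delta$. It uses at most*
$$C\ell^3\,v\sum_{\text{cells }X}(1+\omega_XL)\,D(X,L)$$
*evaluations. With one cell, this is at most $C\ell^3v\,L\,D(\mathcal X,L)$.*

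The sum in Theorem 1(iii) has become a product. For Matérn kernels, a suitable partition makes this bound optimal.

**Theorem 3 (Sharp Matérn rates).** *Let $k$ be a Matérn kernel of smoothness $\nu>0$ on $[0,1]^d$, and let $\Lambda=b/\Delta\ge C$. Write $\approx$ for equality up to constants and powers of $\log(\bar b/\Delta)$. The following hold uniformly in $\sigma\ge0$.*

*(a) On the cube, $\sup_mN^{\rm card}(m,b,\Delta)\approx v\Lambda^{d/\nu}$, where $m$ ranges over bounded measurable functions. The upper bound also holds on every finite subset.*

*(b) On the cube,*
$$\sup_gN^{\rm ord}(g,b,\infty,\Delta)\approx v\,\Lambda^{\max\{d/\nu,\,1\}}.$$
*If $\nu\le d$, then $N^{\rm ord}(g,b,B,\Delta)\approx v\Lambda^{d/\nu}$ for every continuous $g$ and every $B\in[b,\infty]$.*

*(c) Over finite pools $\mathcal X\subset[0,1]^d$ and their rankings, for every $B\in[b,\infty]$,*
$$\sup_{\mathcal X,g}N^{\rm ord}(g,b,B,\Delta)\approx v\min\Big\{(B/\Delta)^{d/\nu},\ \Lambda^{d/\nu+(1-1/\nu)_+}\Big\}.$$

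Part (a) is the classical rate and is included for comparison. It says that a calibrated prior saves a factor $(B/b)^{d/\nu}$ in the worst case. By (b), a continuous order on the cube retains this saving at all accuracies when $\nu\le d$. By (c), a ranking of a worst-case pool with $\nu>1$ gives back a factor $\Lambda^{1-1/\nu}$. Its advantage therefore shrinks as the accuracy increases, and ends when $(b/\Delta)^{\nu-1}$ reaches $(B/b)^d$.

For $\nu>1$, $d\ge2$ and $B=\infty$, the exponent in (c) exceeds both $d/\nu$ and $1$. Hence no bound of the form "calibrated cost plus $vb/\Delta$" holds for all pools, even up to logarithms.

**Unknown alignment.** Suppose only an upper bound $b_{\max}\ge\Delta$ on the residual norm is known, for example $b_{\max}=B$. Run the algorithm with each radius $\min\{2^j\Delta,b_{\max}\}$, $j\ge0$, and also run any prior-free optimizer. This gives $n=2+\lceil\log_2(b_{\max}/\Delta)\rceil$ runs. Stop each after $N'$ evaluations, evaluate each available output $N'$ times, and select the smallest average.

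If $N'\ge\max\{1,8\sigma^2\Delta^{-2}\log(2n/\delta)\}$, a Gaussian union bound shows that the selected output is within $\Delta$ of the best one with probability at least $1-\delta$. Thus adapting to $b$ within a factor two, while guarding against a useless order, costs a factor $2n$ in budget and a factor two in accuracy.

## 5 Conclusion

For a continuous score on a path-connected domain, the price of missing calibration is essentially one additional one-dimensional problem. On a finite pool, the price can multiply the cost of the calibrated problem.

**Limitations.** We count evaluations only and assume access to the whole order, including exact ties. We do not claim that the cheapest matched experiment can be found efficiently, although the greedy design of Lemma 2 suffices for Theorem 1(iii). The constants are not optimized, and enlarging the radius by $C_0$ can matter in high dimension. The results do not predict performance at any particular small budget. We leave open the exact rate on the cube when $\nu>d$ and $B<\infty$.

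## A Related Work

**Elicited priors.** Anonymous (2027) and Yuan et al. (2026) compare regret upper bounds when an elicited mean or direction is numerically aligned with the objective. Chen et al. (2026) use the model of Kennedy and O'Hagan (2000), in which the objective is a scalar multiple of a cheap score plus a Gaussian process. Assumption 1 replaces that scalar by an arbitrary monotone map. Haltia et al. (2026) combine evaluations with comparisons governed by the objective itself, and leave a systematically different expert model to future work.

**Biased ordinal information.** Xu et al. (2020) use comparisons to restrict the search region of GP-UCB. They assume a uniform numerical bound on the bias and a two-sided linear relation between score gaps and Borda gaps. Fiegel et al. (2020) allow unknown increasing transformations of low-fidelity functions, with bias bounded in sup norm. These are the closest settings we know. Neither work compares an order-based method with the best optimizer for a given calibrated prior.

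**Kernel bandits and design.** The rate in Theorem 3(a) and the bump method are standard (Bull, 2011; Scarlett et al., 2017; Camilleri et al., 2021). Ma and Scarlett (2026) give a worst-case cumulative-regret lower bound for general kernels. Phased elimination with designs supported outside the active set comes from Fiez et al. (2019). Kim (2026) extends it to a nuisance shift shared by all arms, whereas our nuisance depends on the point evaluated.

**Borrowed techniques.** Removing a nuisance function by differencing at equal or adjacent index values is classical (Ahn and Powell, 1993; Yatchew, 1997). So is the duality between two-point tests and linear estimators (Donoho, 1994). Lemma 1 adapts determinant counting (Srinivas et al., 2010; Abbasi-Yadkori et al., 2011) to obtain uniformly small coefficients on earlier vectors. Querying a small set in order to discard a constant fraction of a pool follows Kane et al. (2017). The one-dimensional problem has the one-sided regularity of posted pricing (Kleinberg and Leighton, 2003).

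## B Proofs for Section 4

### B.1 Preliminary Lemmas

**Lemma 1 (Prediction with small coefficients).** *Let $q,Q\ge2$. Consider a finite sequence of vectors in a Hilbert space, each of norm at most $Q$ and within distance 2 of a subspace $E$ of dimension at most $D$. At most $11Dq\log Q$ of them fail to be $q$-predictable from their predecessors.*

*Proof.* Put $\lambda=16q$ and $\theta=1/(2q)$. For a set $I$ of indices, let
$$V_I=\lambda\,\mathrm{Id}+\sum_{j\in I}\chi_j\otimes\chi_j,\qquad W_{ij}=\langle\chi_i,V_I^{-1}\chi_j\rangle .$$
Suppose $I$ is nonempty and $W_{jj}\le\theta$ for all $j\in I$. For $i=\max I$,
$$\chi_i=\sum_{j\in I}W_{ij}\chi_j+\lambda V_I^{-1}\chi_i,\qquad \sum_{j\in I}W_{ij}^2+\lambda\|V_I^{-1}\chi_i\|^2=W_{ii}\le\theta .$$
Also $|W_{ij}|\le\theta$ by Cauchy–Schwarz. Move the term $j=i$ to the left and divide by $1-W_{ii}\ge3/4$. The coefficients then satisfy $\|a\|_\infty\le\frac43\theta\le1/q$ and $\|a\|_2\le\frac43\sqrt\theta\le1$. The remainder has norm at most $\frac43\sqrt{\lambda\theta}<4$. So $\chi_i$ is predictable.

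It follows that every nonempty set of unpredictable indices contains some $j$ with $W_{jj}>\theta$. Deleting $j$ multiplies $\det(V_I/\lambda)$ by $1-W_{jj}<e^{-\theta}$. Start from the set $U$ of all $n$ unpredictable indices and delete until it is empty. This gives the first inequality in
$$n\theta\le\log\det(V_U/\lambda)\le D\log\Big(1+\frac{nQ^2}{\lambda D}\Big)+\frac{4n}{\lambda}.$$
For the second, bound the determinant by the product of the determinants of its blocks on $E$ and $E^\perp$. Use concavity of the logarithm on $E$ and $\log(1+x)\le x$ on $E^\perp$.

Write $n=Dqy$. Since $4n/\lambda=n\theta/2$, we obtain $y/4\le\log(1+yQ^2/16)\le2\log Q+y/16$. Thus $y\le11\log Q$. □

Given any family of vectors with these bounds, build a list by repeatedly appending a member that is not 2-predictable from the list so far. By Lemma 1, this *greedy design* stops after at most $22D\log Q$ steps, and every member is then 2-predictable from it. We use the coefficient vector of least norm, which depends measurably on the member.

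**Lemma 2 (Direct estimation).** *Let $L\ge1$. Suppose the vectors $\xi(x)$, $x\in S$, have norm at most 2 and lie within $2/L$ of a subspace of dimension at most $D$. Suppose $\langle u,\xi(x)\rangle$ can be observed using at most two evaluations, with independent centered noise of variance at most $2\sigma^2$. For any integer $R\ge1$, at most $44DR\log(2L)$ evaluations give linear estimates with mean squared error at most $16\|u\|^2/L^2+2\sigma^2/R$ at every $x\in S$.*

*Proof.* Take the greedy design for $L\xi$, average $R$ observations at each design point, and combine the averages with the coefficients in (4). The bias is at most $4\|u\|/L$ and the variance is at most $2\sigma^2/R$. □

An estimate with mean squared error at most $\eta^2/4$ is within $\eta$ with probability at least $3/4$. By Hoeffding's inequality, the median of $\lceil C\ell\rceil$ copies is within $\eta$ except with probability $e^{-C'\ell}$, where $C'$ grows with $C$. The same holds for a measurement to precision $\eta$. Each algorithm forms $O(J\ell)$ estimates, so a union bound, applied conditionally on the past, controls all of them with probability at least $1-\delta$.

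### B.2 Proof of Theorem 1

We first extract a design from the calibrated optimizer, then convert it into a matched experiment, and finally analyze the elimination.

Fix $T$ and write $N=N_T$. Consider a phase with $\Delta\le\epsilon<128b$, and let $S=\{x:f(x)\le f^\star+2\epsilon\}$. The optimizer defining $N$ succeeds on $f+u$ whenever $\|u\|\le C_0b=L\epsilon$. We may assume it makes exactly $N$ queries. Let $\mu$ be the average of their distributions under $f$, and let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$.

**Lemma 3 (Information in a calibrated run).** *If $\sigma>0$ and $\alpha=\epsilon\sqrt N/\sigma$, then for all $u\in\mathcal H$ and $x,y\in S$,*
$$|u(x)-u(y)|\le6\|u\|/L+12\alpha\|u\|_\mu. \tag{5}$$
*If $\sigma=0$ and the optimizer is deterministic, then $D(S,L/6)\le N+1$.*

*Proof.* Suppose $\|u\|\le L\epsilon$ and $\|u\|_\mu\le\sigma/(2\sqrt N)$. The Kullback–Leibler divergence from the run under $f$ to the run under $f\pm u$ is $N\|u\|_\mu^2/(2\sigma^2)\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

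Under $f$, the output is therefore $\Delta$-optimal for $f+u$ with probability at least $0.65$, and likewise for $f-u$. So some point $z$ is $\Delta$-optimal for both. Adding
$$f(z)+u(z)\le f(y)+u(y)+\Delta,\qquad f(z)-u(z)\le f(x)-u(x)+\Delta$$
gives $u(x)-u(y)\le4\epsilon+2\Delta\le6\epsilon$. Symmetry and rescaling give (5).

In the deterministic noiseless case, let $u$ vanish at the $N$ points queried under $f$ and at one fixed point of $S$. The runs under $f$ and $f\pm u$ coincide, so the same argument gives $|u|\le6\|u\|/L$ on $S$. Hence $\phi(S)$ lies within $6/L$ of the span of those $N+1$ features. □

**Lemma 4 (Transfer to matched pairs).** *Let $A\subseteq A_0\cap S$. There is an $\eta$-accurate matched experiment for $A$ whose cost is at most $C\ell(N+vK+\Xi)$ in case (i), $C\ell(N+K)$ in case (ii), and $C\ell vD(\mathcal X,L)$ in case (iii).*

*Proof.* Put $R=1+\lceil32\sigma^2/\eta^2\rceil$, so that $R\le C(1+\sigma^2/\epsilon^2)\le Cv$. Since $D(\Gamma,L)\le P(L)$ and $B\ge b$, we have $D(\Gamma,L)\le K$.

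Case (iii) is Lemma 2 with $\xi=\psi$. In case (ii), Lemma 3 places $\psi(S)$ within $12/L$ of a subspace of dimension at most $N+1+K$. Lemma 2 with resolution $L/6$ then has error at most $24b/L\le\eta/4$.

Consider case (i). If $\sigma\le\epsilon$ and $\Xi=D(\mathcal X,C_0b/\sigma)$, then $R\le C$ and $D(\mathcal X,L)\le\Xi$, so Lemma 2 suffices. Otherwise $\sigma>\epsilon$ or $\Xi=Nb^2/\sigma^2$. In either event,
$$R\alpha^2\le CN(1+\epsilon^2/\sigma^2)\le C(N+\Xi). \tag{6}$$
If $\alpha^2\ge J$, observe $r$ at each point of $A$ exactly $R$ times. We may therefore assume $\alpha^2<J$.

*Step 1: remove the directions visible on the path.* Let $E_0$ be a subspace of dimension at most $K$ such that $\phi(\Gamma)$ lies within $1/L$ of it. Let $\xi(z)$ be the component of $\phi(\pi z)$ orthogonal to $E_0$. The operator $\Sigma=\int\xi\otimes\xi\,d\mu$ has trace at most $L^{-2}$.

Fix $x_0\in A$. Let $E$ be spanned by $E_0$, $\phi(x_0)$, and the leading $\lceil\alpha^2\rceil$ eigenvectors of $\Sigma$ (all of them if there are fewer). Then $\dim E\le K+2+\alpha^2$, and every $u\perp E$ satisfies
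$$u(x_0)=0,\qquad \sup_z|u(\pi z)|\le\frac{\|u\|}L,\qquad \|u\circ\pi\|_\mu\le\frac{\|u\|}{L\alpha}.$$
Define $\Psi:\mathcal H\to L^2(\mu)$ by $\Psi u=u-u\circ\pi$. Its norm is at most 2. By (5), for $x\in A$ and $u\perp E$,
$$|\langle u,\psi(x)\rangle|\le19\|u\|/L+12\alpha\|\Psi u\|_\mu .$$

The right side defines a norm on $\mathcal H\oplus L^2(\mu)$, evaluated at $(u,\Psi u)$. Extend the functional $(u,\Psi u)\mapsto\langle u,\psi(x)\rangle$ from $\{(u,\Psi u):u\perp E\}$ by the Hahn–Banach theorem. This yields $w_x\in\mathcal H$ and $a_x\in L^2(\mu)$ with
$$\psi(x)-\Psi^*a_x-w_x\in E,\qquad \|w_x\|\le19/L,\qquad \|a_x\|_\mu\le12\alpha .$$

*Step 2: recover the removed directions.* The vectors
$$\chi(x)=\Big(\tfrac L{19}\big(\psi(x)-\Psi^*a_x\big),\ \tfrac1{12\alpha}a_x\Big),\qquad x\in A,$$
lie within $\sqrt2$ of $E\oplus\{0\}$ in the Hilbert direct sum. Their norms are at most $Q=2L(1+\alpha)$, and $\log Q\le C\ell$. The greedy design therefore has $n\le C\ell(K+\alpha^2)$ points $x_1,\dots,x_n$.

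For $x\in A$, let $(c_j)$ be its coefficients in (4), and put $\tilde a_x=a_x-\sum_jc_ja_{x_j}$. The two components of the remainder give
$$\Big\|\psi(x)-\sum_jc_j\psi(x_j)-\Psi^*\tilde a_x\Big\|\le\frac{76}L,\qquad \|\tilde a_x\|_\mu\le48\alpha .$$
Consequently, for every residual of norm at most $b$,
$$\Big|r(x)-\sum_jc_jr(x_j)-\int\tilde a_x\,r\,d\mu\Big|\le\frac{76\epsilon}{C_0}\le\frac\eta4. \tag{7}$$

*Step 3: estimate the two terms.* Observe each $r(x_j)$ exactly $R$ times. The resulting estimate of the sum is unbiased and has variance at most $2\sigma^2/R\le\eta^2/16$. By (6), it costs at most $C\ell(vK+N+\Xi)$ evaluations.

For the integral, first choose an independent pilot estimate $\tilde r$ with $\mathbb E(\tilde r(z)-r(z))^2+2\sigma^2\le\varsigma^2$ for all $z\in\mathcal X$.

- If $\Xi=Nb^2/\sigma^2$ or $\sigma\ge b$, take $\tilde r=0$ and $\varsigma^2=4b^2+2\sigma^2$.
- Otherwise $\epsilon<\sigma<b$. Lemma 2, with resolution $b/\sigma$ and one repetition, gives $\varsigma^2=20\sigma^2$ at cost at most $C\ell\Xi$.

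Draw $Z_1,\dots,Z_{n'}$ independently from $\mu$, and let $Y_i$ be the observed difference at $Z_i$. The estimate
$$\int\tilde a_x\tilde r\,d\mu+\frac1{n'}\sum_i\tilde a_x(Z_i)\big(Y_i-\tilde r(Z_i)\big)$$
is unbiased conditionally on the pilot, and its variance is at most $(48\alpha)^2\varsigma^2/n'$. This is at most $\eta^2/16$ for $n'=\lceil CN\varsigma^2/\sigma^2\rceil\le C(N+\Xi)$.

The same observations serve all $x\in A$. With (7), the mean squared error is at most $3\eta^2/16$. □

The experiment in Lemma 4 depends on $f$ and $T$, but it is accurate for every residual in the ball. The algorithm selects a cheapest accurate experiment, so it pays no more.

**Proof of Theorem 1.** Work on the event that all medians and measurements are within their stated precision. We show that after the phase with tolerance $\epsilon$,
$$x^\circ\in A\subseteq\{x:f(x)\le f^\circ+\epsilon/2\}. \tag{8}$$
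By induction, $x^\circ\in A$ when the phase starts.

Let $y$ precede $x$ in a chain, and put $j=\iota(x)-\iota(y)\ge0$. The residual varies by at most $b/L\le\eta$ on each arc, so $h(\pi y)-h(\pi x)\le(j+1)\eta$. Membership in the same chain gives $\hat r(y)-\hat r(x)\le(1-j)\eta$. Since $f=m+h\circ\pi+r$ and $m(y)\le m(x)$,
$$f(y)-f(x)\le(j+1)\eta+(1-j)\eta+2\eta=4\eta. \tag{9}$$

Hence $f^\circ-\eta\le t\le f^\circ+5\eta$. Any measured point at or before $x^\circ$ in its chain has result at most $f^\circ+5\eta\le t+6\eta$, so it is low. Thus $x^\circ$ survives. Every survivor is at or before a measured low point, so by (9) its value is at most $t+11\eta\le f^\circ+16\eta$. This is (8).

In the variant for finite $B$, the estimates of $f$ are within $2\eta$. So $x^\circ$ survives, and all survivors have value at most $f^\circ+8\eta$. Again (8) holds.

By (1) and (8), the output is $\Delta$-optimal. They also show that $A\subseteq S$ at the start of each phase after the first, so Lemma 4 applies. In the first phase $\eta\ge4b$, and the estimate zero is $\eta$-accurate at no cost.

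There are at most $4b/\eta+2+P(L)\le2P(L)$ chains. Each requires $O(\ell)$ measurements of cost $O(v\ell)$. In the variant, Lemma 2 with $u=f$, $\xi=\phi\circ\pi$ and resolution $C_0B/\epsilon$, followed by medians, costs $O(\ell^2vD(\Gamma,C_0B/\epsilon))$. Either way, the work after Step 1 costs $O(\ell^2vK)$. Step 1 costs $O(\ell)$ times the bound in Lemma 4. Summing over the $O(\ell)$ phases proves (i)–(iii). □

**Proof of Corollary 1.** Parametrize the segment by arc length $t\le\rho$, in units of the length scale. Its features are isometric to the sequences $(e^{-t^2/2}t^j/\sqrt{j!})_{j\ge0}$. Their squared distance from the span of the first $n$ coordinates is
$$\Pr\{\mathrm{Poisson}(t^2)\ge n\}\le2^{-n}e^{\rho^2}.$$
Projecting this subspace onto the closed span of the features does not increase these distances. Thus $D(\Gamma,L)\le1+(\rho^2+2\log L)/\log2$. Now use (3). □

### B.3 Proof of Theorem 2

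Fix a cell $X$ that meets $A_0$. The vectors $\chi_j$ have norm at most $Q$ and lie within 2 of a subspace of dimension at most $D$. By Lemma 1, there are at most $1+11DQ\log Q$ bad blocks. Since
$$1+11DQ\log Q+(2Q+1)\le16DQ\log Q\le M/4,$$
there are enough good blocks for Step 3, and at most $M/4$ blocks are kept. Each block has at most $2|A|/M$ points, so every round at least halves $A$. The cell therefore requires $O(M\log(2J))$ measurements, including its finalists. This gives the stated cost.

The coefficients of $(y_j)$ in $\hat f(x)$ have Euclidean norm at most 3. So, with probability at least $1-\delta$, the noise in every $\hat f(x)$ and every final measurement is at most $\eta$. Work on this event.

Subtract a constant from $m$ and $f$ so that $m$ vanishes at the first point of $A_0\cap X$. This changes no decision within the cell. Let $x'$ minimize $f$ on $A_0\cap X$, with value $f'$. The residual varies by at most $\omega_Xb\le Q\eta$ on $X$, and $f'$ is at most the value of $h$ at the first point. Hence
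$$f'-h(x)\le Q\eta\quad(x\in X),\qquad\text{and in particular}\quad m(x')\le Q\eta. \tag{10}$$

The increments $m(z_j)-m(z_{j-1})$ for $j<i$ are nonnegative and sum to at most $m(z_{i-1})$. By (4), every $x$ in a good block $i$ satisfies
$$|\hat f(x)-m(z_{i-1})-h(x)|\le5\eta+m(z_{i-1})/Q. \tag{11}$$

If $x'$ is never eliminated, it is a finalist. Otherwise, consider the round in which it is eliminated. Its block is good, and (10) and (11) give $\hat f(x')\le f'+6\eta$. The same bound then holds for $\hat f(w_i)$ in each of the $2Q+1$ good blocks that are kept. By (11), these blocks satisfy
$$m(z_{i-1})+h(w_i)\le f'+11\eta+m(z_{i-1})/Q .$$
With (10) and $Q\ge2$, this gives $m(z_{i-1})\le2(Q+11)\eta\le13Q\eta$. Therefore
$$m(z_{i-1})+h(w_i)\le f'+24\eta. \tag{12}$$

List these blocks as $i_1<\dots<i_{2Q+1}$. For odd $s\le2Q-1$, the point $w_{i_s}$ precedes $z_{i_{s+2}-1}$. The $Q$ differences $m(w_{i_s})-m(z_{i_s-1})$ thus have sum at most $m(z_{i_{2Q+1}-1})\le13Q\eta$. One of them is at most $13\eta$, and by (12) the corresponding finalist has value at most $f'+37\eta$.

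Apply this to the cell containing $x^\circ$. The final selection loses at most $2\eta$, and $39\eta<\Delta/2$. Equation (1) completes the proof. □

### B.4 Proofs of Proposition 1 and Theorem 3

**Lemma 5 (Disjoint alternatives).** *Suppose a class contains $n\ge8$ functions $f_i$ with values in $[-2\Delta,0]$, minimum $-2\Delta$, and pairwise disjoint sets $U_i=\{f_i\ne0\}$. Then success probability $0.9$ requires $N\ge nv/24$ evaluations.*

*Proof.* Run the optimizer on the zero function, and let $N_i$ be its expected number of queries in $U_i$. For some $i$, we have $N_i\le3N/n$ and the output lies in $U_i$ with probability at most $3/n$. Under $f_i$, that probability is at least $0.9$. So the two runs have total variation distance greater than $1/2$.

Coupling them until the first query in $U_i$ bounds this distance by $N_i$. If $\sigma>0$, Pinsker's inequality also bounds it by $\Delta\sqrt{N_i}/\sigma$. Hence $N_i\ge\max\{1/2,\sigma^2/(4\Delta^2)\}\ge v/8$. □

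**Proof of Proposition 1.** Choose $x,y$ attaining the kernel diameter and put $g=b(\phi(x)-\phi(y))/\omega$. Then $\|g\|=b$, and the range of $g$ contains an interval of length $b\omega$. In it choose $\lfloor b\omega/(4\Delta)\rfloor\ge8$ disjoint open intervals of length $4\Delta$, with centers $s_i$. The maps $T_i(s)=s-(2\Delta-|s-s_i|)_+$ are nondecreasing. Apply Lemma 5 to $f_i=T_i\circ g-g$. □

**Matérn estimates.** Put $s=\nu+d/2$. The spectral density is comparable to $(1+|\xi|^2)^{-s}$, and the RKHS on $\mathbb R^d$ is $H^s(\mathbb R^d)$ with an equivalent norm. Restriction to a subset does not increase the norm (Wendland, 2005, Chapter 10). We use two consequences.

(M1) *A cube of side $w\le1$ has kernel diameter at most $Cw^{\min(\nu,1)}\sqrt{\log(2/w)}$. Its features lie within $Cw^\nu$ of a subspace of dimension at most $C$.*

Indeed, tensor Lagrange interpolation of degree $\lceil\nu\rceil$ on the cube approximates $e^{i\xi\cdot x}$ with error at most $C\min\{1,(w|\xi|)^{\lceil\nu\rceil+1}\}$. Integrating the square against the spectral density gives $Cw^{2\nu}$. This bounds the squared distance from $\phi(x)$ to the span of the features at the nodes. The diameter bound follows in the same way from $|e^{i\xi\cdot x}-e^{i\xi\cdot y}|\le C\min\{1,w|\xi|\}$.

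(M2) *Let $\gamma\le1$. If a smooth $u$ has support of volume $V$, and its derivatives of each order $a\le\lceil s\rceil$ are at most $C\gamma^{-a}$, then $\|u\|\le CV^{1/2}\gamma^{-s}$.*

This is the interpolation inequality between $L^2$ and $H^{\lceil s\rceil}$. In particular, a bump of height one and radius $t\le1$ has norm at most $Ct^{-\nu}$.

**Proof of Theorem 3.** *Upper bounds.* Take $\delta=0.1$. By (M1), $\ell\le C\log(\bar b/\Delta)$ and $D([0,1]^d,L)\le CL^{d/\nu}$. On a segment, $P(L)$ is at most $L^{\max\{1,1/\nu\}}$ up to constants and logarithms. Theorem 1(iii) now gives the upper bounds in (b).

For (a), choose in each covering set a point where $m$ is within $\Delta/4$ of its infimum on that set. Estimate the residual at these points to within $\Delta/8$, using Lemma 2 with $\xi=\phi$ and medians. Return the point with the smallest estimated value of $f$.

Applying this with $m=0$ and radius $B$ gives the first upper bound in (c). For the second, apply Theorem 2 to cubes of side $w=c\Lambda^{-1/\nu}$. There are $O(\Lambda^{d/\nu})$ cells. Each has $D(X,L)\le C$, and $1+\omega_XL$ is at most $\Lambda^{(1-1/\nu)_+}$ up to constants and logarithms.

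*Elementary lower bounds.* The cube holds $c\Lambda^{d/\nu}$ disjoint bumps of depth $2\Delta$ and norm at most $b$. They satisfy Assumption 1 with $T=0$ for every $g$. Lemma 5 proves (a) and, with Proposition 1, also (b). Restricting to the centers of the bumps proves (c) for $\nu\le1$.

It remains to prove the lower bound in (c) for $\nu>1$. We construct a pool in which many single-point dips satisfy Assumption 1.

*Step 1: parameters.* Let $c_1>0$ be a small constant, chosen last. Let $H\ge1$ be the largest integer with $2^{H\nu}\le c_1\Lambda$, and put
$$w=2^{-H},\qquad M=\Big\lfloor\min\big\{w^{-\nu},\ (c_1B/\Delta)^{d/\nu}w^{d-1}\big\}\Big\rfloor,\qquad n=Mw^{1-d}.$$
Since $B\ge b$ and $\nu>1$, we have $1/w\le M\le w^{-\nu}$. Moreover,
$$n^{\nu/d}\le c_1B/\Delta,\qquad n\asymp\min\big\{\Lambda^{1+(d-1)/\nu},(B/\Delta)^{d/\nu}\big\}. \tag{13}$$

*Step 2: a clustered set.* Let $\beta=\nu/(2s)$ and
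$$\gamma_j=\tfrac12(1-2^{-\beta})\,2^{-j-\beta(H-j)},\qquad 1\le j\le H .$$
These numbers decrease in $j$. On the line, let a level-$H$ cluster be one point. Let a level-$(j-1)$ cluster consist of two level-$j$ clusters separated by a gap $\gamma_j$. A level-$j$ cluster then has length $\sum_{i>j}2^{i-j-1}\gamma_i\le2^{-j-2}$.

Place the level-0 cluster in $[0,1/4]$, and let $Y$ be the product of $d-1$ copies, with the product clusters. It has $w^{1-d}$ points, and distinct level-$j$ clusters are at least $\gamma_j$ apart in sup norm. Order $Y$ depth-first, so that each cluster is consecutive.

*Step 3: the pool.* Put $\kappa=\lceil(Mw)^{1/d}\rceil$. Let $e_0,e_1,\dots$ run cyclically through the $\kappa^{d-1}$ vectors of $\frac{\gamma_H}{8\kappa}\{0,\dots,\kappa-1\}^{d-1}$. Define
$$\mathcal X=\{(i/M,\ y+e_i):0\le i<M,\ y\in Y\}.$$
Rank these $n$ points first by the *layer* $i$ and then by $y$, and let $g$ be the rank.

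Points with different $y$ are at least $7\gamma_H/8$ apart. Points with the same $y$ and different shifts are at least $\gamma_H/(8\kappa)$ apart. Distinct points with the same $y$ and the same shift are at least $\kappa^{d-1}/M\ge w/\kappa$ apart. Since $w/\kappa\ge\frac12n^{-1/d}$, the pool is $cn^{-1/d}$-separated.

For $z\in\mathcal X$, let $f_z=-2\Delta\mathbf 1_{\{z\}}$. By (M2) and (13), $\|f_z\|\le C\Delta n^{\nu/d}\le B$ when $c_1$ is small.

*Step 4: the decomposition.* Suppose $d\ge2$. Take $z=(i/M,y+e_i)$, where $y$ is not first in $Y$. At least half the pool has this form.

Let $Y_j$ be the union of the level-$j$ clusters that share the level-$(j-1)$ cluster of $y$ and precede the level-$j$ cluster of $y$. The sets $Y_1,\dots,Y_H$ partition the predecessors of $y$, in that order.

By mollification, choose a smooth $I_j$ that equals one within $\gamma_j/4$ of $Y_j$ and vanishes beyond $\gamma_j/2$, with derivatives of order $a$ at most $C\gamma_j^{-a}$. Then $I_j(y'+e_{i'})=\mathbf 1\{y'\in Y_j\}$ for all $y'\in Y$ and all $i'$. Let $\zeta$ be a smooth even bump on $[-1,1]$, nonincreasing on $[0,1]$, with $\zeta(0)=1$. Define
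$$u(x_1,x')=\sum_{j=1}^H\zeta\big(2^j(x_1-i/M)\big)\,I_j(x'),\qquad h=2\Delta\,(u-Mx_1).$$

The $j$th summand has support of volume at most $C2^{-jd}$. By (M2), its norm is at most
$$C2^{-jd/2}\gamma_j^{-s}\le C2^{H\nu}2^{-\nu(H-j)/2}.$$
The coordinate $x_1$ has bounded norm on the cube, and $M\le w^{-\nu}$. Summing over $j$ gives $\|h\|\le C\Delta w^{-\nu}\le b$ when $c_1$ is small.

For fixed $x_1$, the weights $\zeta(2^j(x_1-i/M))$ are nonincreasing in $j$. So on every layer, $u$ takes values in $[0,1]$ and is nonincreasing along the ranking. Between consecutive layers, $u$ rises by at most one while $-Mx_1$ falls by one. Hence $h$ is nonincreasing along the whole ranking.

On layer $i$, the function $u$ equals one before $z$ and zero at $z$. Thus $h$ falls by exactly $2\Delta$ on arrival at $z$, which is the only step at which $f_z$ falls. Therefore $m=f_z-h$ is nondecreasing along the ranking, and $f_z$ satisfies Assumption 1.

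If $d=1$, take $h=-2\Delta Mx_1$, which falls by $2\Delta$ at every step. The same conclusion follows for every $z$.

Lemma 5, applied to at least $n/2$ functions $f_z$, gives $N^{\rm ord}\ge nv/48$. By (13), this is the lower bound in (c). □
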